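\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\renewcommand{\d}{\mathop{}\!\mathrm{d}}
\newcommand{\mnorm}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Ps}{\boldsymbol{\Psi}}
\newcommand{\cG}{c_{\Gam_0}}
\newcommand{\cP}{c_{\Ps_0}}
\newcommand{\cZ}{c_{\bs Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of Support Recovery for\\
Score Matching on Unions of Convex Sets}
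\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized score matching can recover the sparsity pattern of a truncated
Gaussian model from a number of samples that is logarithmic in the dimension.
Yu, Drton and Shojaie (2020) state such a guarantee for truncation to a finite
disjoint union of convex sets. They obtain it by adapting, piece by piece, an
argument spread over two earlier papers. We give a self-contained proof of about
two pages. It rests on one exponential moment bound, which passes from the
pieces to their union by averaging. As a consequence, the number of pieces
disappears from the sample complexity. Several constants in the printed
statement are incorrect. We correct them and show by examples that each
correction is necessary.
\end{abstract}

\section{Introduction}

A Gaussian density restricted to a set $\D\subseteq\R^m$ rarely has a
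computable normalizing constant. \emph{Score matching} \citep{hyv05,hyv07} does
not need this constant, because it fits the gradient of the log-density. For a
truncated Gaussian model it yields a quadratic loss, and an $\ell_1$ penalty
then produces a sparse estimate of the interaction matrix. This paper concerns
the proof that the estimate has the correct support.

\subsection{Support Recovery and its Existing Proofs}

\citet{lin16} reduced support recovery to entrywise concentration of the
coefficients of the loss. Their Theorem~1 does this by the primal-dual witness
method of \citet{wai09}; see also \citet{rav11}. For Gaussians truncated to
$\R_+^m$, \citet{yu18,yu19} introduced bounded weights and obtained a sample
complexity of order $\log m$. \citet{yu20} extended the estimator to general
domains. Their main guarantee, Theorem~8, covers finite disjoint unions of convex
sets.\footnote{Numbering and quoted formulas refer to the arXiv version of
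September 2020. We have not compared them with the journal version.}
More recently, \citet{she26} gave asymptotic results on convex domains, and
\citet{fan26} studied nonparametric graph recovery on bounded product domains.
These works address different settings, and we know of no other proof of
Theorem~8.

The proof in \citet{yu20} is a modification of that of Theorem~17 in
\citet{yu19}. Three concentration bounds are each split into one bound per convex
piece, and the results are recombined by a union bound. The concentration bounds
come from Lemma~22 of \citet{yu19}, on sub-Gaussian parameters of centered
coordinates and sub-exponential norms of products. That lemma uses a
six-part lemma on such norms, which draws on \citet{bul00} and \citet{ver12}.
The theorem of \citet{lin16} completes the argument.

\subsection{A Proof from One Exponential Moment}

We keep the division into a probabilistic and a deterministic step, but base the
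first step on the single inequality
\begin{equation}\label{eq_key}
\E\exp(X_k^2/c^2)\leq 2 .
\end{equation}
This removes three parts of the earlier argument.
\begin{enumerate}[(1)]
\item \emph{Concentration on each piece.} Inequality \eqref{eq_key} is linear in
the distribution, so it holds on $\D$ once it holds on every piece. The pieces
play no role after this, and there may even be infinitely many.
\item \emph{The calculus of sub-Gaussian and sub-exponential norms.} Every
coefficient of the loss is an average of terms dominated pointwise by squared
coordinates and constants. Thus \eqref{eq_key} applies directly, without rules
for centering, multiplying or converting norms.
\item \emph{Bernstein's inequality.} The condition on the sample size itself
forces the relevant deviations to be small. In that range one Chernoff bound,
proved in two lines, handles all coefficients.
\end{enumerate}
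In the deterministic step, one inequality for one residual gives both the
support and the error bound.

The individual tools are not new. The sub-Gaussian bound \eqref{eq_mgf} below is
Lemma~22.1 of \citet{yu19} for the orthant, and \citet{yu20} observed that it
needs only convexity. We derive it in the standard way from the theorem of
\citet{pre73}, for which we include the classical level-set proof
\citep[see][]{gar02}. Linearizing a square with an auxiliary Gaussian variable
and the Chernoff method are textbook devices \citep[Chapter~2]{wai19}.
Lemma~\ref{lem_det} is a condensed form of the witness argument of
\citet{wai09} and \citet{lin16}. We prove all of these steps, so none of the
cited results is assumed.

Read literally, Theorem~8 of \citet{yu20} is false. For example, its error bound
lacks a factor of~$2$. We prove the theorem for the same models, domains, weights
and estimator, with corrected constants. Section~\ref{sec_compare} lists every
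change, and Proposition~\ref{prop_necessary} shows that none can be undone.

\subsection{Organization of the Paper}

Section~\ref{sec_prelim} describes the model and the estimator.
Section~\ref{sec_theory} states the theorem and compares it with the printed
version, and Section~\ref{sec_proof} proves it. The Appendix contains the
counterexamples, which the proof does not use.

\subsection{Notation}

Vectors and matrices are in boldface, $\bs e_k$ is the $k$th unit vector, and
$S(\cdot)$ is the set of positions of nonzero entries. We write $\|\A\|_\infty$
for the largest absolute entry of $\A$, $\mnorm{\A}_\infty$ for its largest
absolute row sum, and $\mnorm{\A}_2$, $\mnorm{\A}_F$ for its spectral and
Frobenius norms. A bar denotes an average over the $n$ observations, and $G$
denotes a standard normal variable. We assume $m\geq2$, since the probability
bound in the theorem is vacuous for $m=1$.

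\section{Preliminaries}\label{sec_prelim}

\subsection{Truncated Gaussian Models and Weights}

Let $\D\subseteq\R^m$ have positive Lebesgue measure. Assume that each of its
\emph{sections}, obtained by fixing all coordinates but one, has countably many
connected components. We observe $n$ independent copies of a vector $\bs X$ with
density
\[
p_0(\bs x)\propto
\exp\left(-\tfrac12\bs x^\top\K_0\bs x+\bs\eta_0^\top\bs x\right)1_{\D}(\bs x),
\]
where $\K_0$ is symmetric and positive definite. Expectation under $p_0$ is
denoted by $\E_0$. Let $\Ps_0$ be the $(m+1)\times m$ matrix formed by appending
the row $\bs\eta_0^\top$ to $\K_0$, and let $\bs\psi_{0,j}$ be its $j$th column.
Put $\bs z\equiv(\bs x,-1)$ and $\bs Z\equiv(\bs X,-1)$, so that
\[
\partial_j\log p_0(\bs x)=-\bs z^\top\bs\psi_{0,j}.
\]
In the \emph{centered} case, where $\bs\eta_0=\bs0$ is known, put instead
$\Ps_0\equiv\K_0$, $\bs z\equiv\bs x$ and $\bs Z\equiv\bs X$. The same proof
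covers both cases.

The loss involves measurable weights $w_1,\dots,w_m$ on $\D$. We assume the
following for every $j$.
\begin{enumerate}[label=(W\arabic*),leftmargin=35pt]
\item For almost every section in direction $j$, and each of its components with
endpoints $-\infty\leq a<b\leq\infty$, the weight $w_j$ is locally absolutely
continuous in $x_j\in(a,b)$ and
$p_0w_j\bs z\,\big|_{x_j\searrow a}^{x_j\nearrow b}=\bs0$.
\item There are constants $0<M,M'<\infty$ such that $0\leq w_j\leq M$ and
$|\partial_jw_j|\leq M'$ almost everywhere.
\end{enumerate}
\citet{yu20} use $w_j=h_j\circ\varphi_j$, where $\varphi_j(\bs x)$ is the distance
from $x_j$ to the ends of its component, capped at a constant $C_j$. Their
conditions (A.1) and (A.3) give (W1), because the $j$th columns of the parameters
in the model span the whole space. Their bounds on the weights give (W2); we do
not need their requirement that $\partial_jw_j\geq0$. Both conditions hold for
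$h_j(y)=y^{\alpha_j}$ with $\alpha_j\geq1$ and $C_j<\infty$. Indeed, $w_j$ is then
bounded, is uniformly Lipschitz on the components, and vanishes at their finite
endpoints.

\subsection{Regularized Score Matching}

Define
\[
\Gam_j\equiv\overline{w_j\bs Z\bs Z^\top},\qquad
\bs g_j\equiv\overline{\partial_j(w_j\bs Z)}
=\overline{(\partial_jw_j)\bs Z+w_j\bs e_j},\qquad
\Gam_{0,j}\equiv\E_0\Gam_j .
\]
For $\delta\geq1$, let $\Gam_{\delta,j}$ be the result of multiplying the diagonal
of $\Gam_j$ by $\delta$. This matrix is positive semidefinite. The estimator
$\hat\Ps$, with parts $\hat\K$ and $\hat{\bs\eta}$, minimizes
\begin{equation}\label{eq_loss}
\sum_{j=1}^m\left(\tfrac12\bs\psi_j^\top\Gam_{\delta,j}\bs\psi_j
-\bs g_j^\top\bs\psi_j+\lambda\|\bs\psi_j\|_1\right)
\end{equation}
over all matrices with columns $\bs\psi_1,\dots,\bs\psi_m$. This is the
regularized loss of \citet{yu20}, written block by block. It is tied to the true
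parameter by the integration by parts of \citet{hyv05}.

\begin{lemma}\label{lem_parts}
Under (W1) and (W2), $\E_0\bs g_j=\Gam_{0,j}\bs\psi_{0,j}$ for every $j$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_parts}]
Almost everywhere on $\D$,
\[
\partial_j(p_0w_j\bs z)
=p_0\left\{\partial_j(w_j\bs z)-w_j\bs z\bs z^\top\bs\psi_{0,j}\right\}.
\]
The right side is integrable by (W2). By (W1), the left side integrates to zero
over each component of almost every section. Sum over the components and apply
Fubini's theorem.
\end{proof}

\section{Theoretical Properties}\label{sec_theory}

\subsection{Support Recovery on a Disjoint Union of Convex Sets}

Suppose that $\D$ is the disjoint union of a finite or countable family
$\bs\Delta$ of convex sets.

\begin{definition}\label{def_constants}
Let $S_0\equiv S(\Ps_0)$, $d\equiv\max_j|S(\bs\psi_{0,j})|$ and
$\cP\equiv\mnorm{\Ps_0}_\infty$. Let $\Gam_0$ be block-diagonal with blocks
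$\Gam_{0,j}$. The \emph{irrepresentability condition} holds with parameter
$\omega\in(0,1]$ if $\Gam_{0,S_0S_0}$ is invertible and
\[
\mnorm{\Gam_{0,S_0^cS_0}(\Gam_{0,S_0S_0})^{-1}}_\infty\leq1-\omega .
\]
In that case let $\cG\equiv\mnorm{(\Gam_{0,S_0S_0})^{-1}}_\infty$. Finally, with
$\sigma_k\equiv\sqrt{(\K_0^{-1})_{kk}}$ for $k\leq m$ and $\sigma_{m+1}\equiv0$, let
\[
\cZ\equiv2\sup_{\D'}\max_k
\left(2\sigma_k+\sqrt e\,\big|\E_0[Z_k\mid\bs X\in\D']\big|\right),
\]
where $\D'$ ranges over the members of $\bs\Delta$ with positive measure, and $k$
over the coordinates of $\bs Z$.
\end{definition}

\begin{theorem}\label{thm_main}
Assume (W1), (W2), the irrepresentability condition, and $\cZ<\infty$ (which is
automatic if $\bs\Delta$ is finite). Let $\tau>3$ and
$s\equiv\sqrt{\tau\log m/n}$, and suppose that
\begin{align}
n&\geq10^4\,\frac{M^2\cG^2\cZ^4d^2}{\omega^2}\,\tau\log m,\label{eq_n}\\
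\lambda&\geq\frac{200}{\omega}\left(M\cP\cZ^2+M'\cZ+M\right)s,\label{eq_lambda}\\
1&\leq\delta\leq1+16s.\label{eq_delta}
\end{align}
Put $\rho\equiv2\cG\lambda/(2-\omega)$. With probability at least $1-m^{3-\tau}$,
both of the following are true.
\begin{enumerate}[(a)]
\item The loss \eqref{eq_loss} has a unique minimizer $\hat\Ps$. It satisfies
$S(\hat\Ps)\subseteq S_0$ and
\begin{align*}
\|\hat\Ps-\Ps_0\|_\infty&\leq\rho,&
\mnorm{\hat\Ps-\Ps_0}_F&\leq\rho\sqrt{|S_0|},\\
\mnorm{\hat\K-\K_0}_2&\leq\rho\min\big(\sqrt{|S_0|},d\big),&
\|\hat{\bs\eta}-\bs\eta_0\|_2&\leq\rho\sqrt{|S(\bs\eta_0)|}.
\end{align*}
\item If every nonzero entry of $\Ps_0$ exceeds $\rho$ in absolute value, then
$\hat\Ps$ and $\Ps_0$ have the same support and the same signs.
\end{enumerate}
In the centered case the bound on $\hat{\bs\eta}$ is omitted.
\end{theorem}

\subsection{Comparison with the Statement in \citet{yu20}}\label{sec_compare}

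The conditions of \citet{yu20} have $\tau\log m+\log|\bs\Delta|$ in place of
$\tau\log m$. To obtain that form, apply Theorem~\ref{thm_main} with $\tau$
replaced by $\tau+\log|\bs\Delta|/\log m$. Their range for the multiplier is
\[
1<\delta<2-\left(1+4e\max\{a,\sqrt a\}\right)^{-1},\qquad
a\equiv(6\log m+2\log|\bs\Delta|)/n .
\]
It implies $\delta-1<4e\sqrt a\leq4\sqrt2\,e\,s<16s$, so all of it is covered by
\eqref{eq_delta}. Their lower bounds on $n$ and $\lambda$ each contain one further
term, which we do not need. The remaining differences are corrections.
\begin{enumerate}[(i)]
\item The printed error bounds and signal thresholds have $\rho/2$ in place of
$\rho$. The printed threshold for $\K_0$ also omits the factor $\lambda$.
\item The printed statement includes the bound with factor $d$ for the Euclidean
norm of $\hat{\bs\eta}-\bs\eta_0$. We have $\sqrt{|S(\bs\eta_0)|}$ instead.
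\item The printed condition on $\lambda$ has an unspecified constant in place of
$200/\omega$. This constant has to depend on $\omega$.
\item In place of $\cZ$, the printed statement has
$2\max_{\D'}\max_{j\leq m}|2\sigma_j+\sqrt e\,\E_0X_j1_{\D'}(\bs X)|$. We include
the constant coordinate of $\bs Z$, condition on the piece, and put the absolute
value on the mean. The two constants agree for centered models on a single
convex subset of $\R_+^m$.
\end{enumerate}

\begin{proposition}\label{prop_necessary}
Theorem~\ref{thm_main} becomes false if any one of the changes in (i)--(iv) is
undone. This remains so if $10^4$ and $200$ are replaced by arbitrary absolute
constants and the additional terms of \citet{yu20} are restored. The factor $2$ in
the numerator of $\rho$ cannot be replaced by a smaller absolute constant.
\end{proposition}

The proof of the proposition is in Appendix~\ref{app_examples}.

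\section{Proof of Support Recovery}\label{sec_proof}

\subsection{The Exponential Moment}

We start with the case of Pr\'ekopa's theorem that we need.

\begin{lemma}[\citealp{pre73}]\label{lem_prekopa}
Let $F:\R^k\times\R\to[0,\infty)$ be log-concave, with each $F(\bs y,\cdot)$
bounded and integrable. Then $\bs y\mapsto\int F(\bs y,x)\d x$ is log-concave.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_prekopa}]
Given $\bs y_0,\bs y_1$, write $f_a\equiv F((1-a)\bs y_0+a\bs y_1,\cdot)$ and fix
$a\in(0,1)$. We may assume that $N_i\equiv\sup f_i>0$ for $i=0,1$. For $0<u<1$,
the sets $I_i\equiv\{f_i>uN_i\}$ are nonempty intervals. The set
$\{f_a>uN_0^{1-a}N_1^a\}$ contains $(1-a)I_0+aI_1$, an interval of length
$(1-a)|I_0|+a|I_1|$. Integrating these lengths over $u$ gives
\[
\frac{\int f_a}{N_0^{1-a}N_1^a}\geq(1-a)\frac{\int f_0}{N_0}+a\frac{\int f_1}{N_1}
\geq\left(\frac{\int f_0}{N_0}\right)^{1-a}\left(\frac{\int f_1}{N_1}\right)^a.
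\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_moment}
Every coordinate of $\bs Z$ satisfies $\E_0\exp(Z_k^2/\cZ^2)\leq2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_moment}]
By averaging over the pieces, it suffices to prove the bound for the conditional
expectation $\E'$ given $\bs X\in\D'$. Write $\mu\equiv\E'Z_k$,
$\sigma\equiv\sigma_k$ and $c\equiv\cZ$. For $k\leq m$, the function
\[
F(t,\bs x)\equiv\exp\left\{-\tfrac12(\bs x-t\K_0^{-1}\bs e_k)^\top\K_0
(\bs x-t\K_0^{-1}\bs e_k)+\bs\eta_0^\top\bs x\right\}1_{\D'}(\bs x)
\]
is log-concave on $\R^{1+m}$ and has Gaussian decay in $\bs x$. Its integral over
$\bs x$ is a constant multiple of $e^{-\sigma^2t^2/2}\,\E'e^{tZ_k}$. By $m$
applications of Lemma~\ref{lem_prekopa}, the logarithm of the latter is concave
in $t$. It therefore lies below its tangent at $0$, which is $\mu t$. Thus
\begin{equation}\label{eq_mgf}
\E'e^{tZ_k}\leq e^{\mu t+\sigma^2t^2/2},\qquad t\in\R,
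\end{equation}
and this is trivially true for the constant coordinate as well. Substitute
$t=\sqrt2\,G/c$ and average over $G$, using $\E e^{\sqrt2yG}=e^{y^2}$. Since
$c\geq4\sigma$ and $c\geq2|\mu|$,
\[
\E'e^{Z_k^2/c^2}\leq\E e^{\sqrt2\mu G/c+\sigma^2G^2/c^2}
=\frac{\exp\{\mu^2/(c^2-2\sigma^2)\}}{\sqrt{1-2\sigma^2/c^2}}
\leq\sqrt{8/7}\,e^{2/7}<2.\qedhere
\]
\end{proof}

\subsection{A Deterministic Bound for One Column}

\begin{lemma}\label{lem_det}
Let $\bs\theta_0$ have support $S$ with $1\leq|S|\leq d$. Let $\A$ satisfy
$\mnorm{\A_{SS}^{-1}}_\infty\leq\gamma$ and
$\mnorm{\A_{S^cS}\A_{SS}^{-1}}_\infty\leq1-\omega$, where $\omega\in(0,1]$. Suppose
that $\hat\A$ is symmetric positive semidefinite, $\lambda>0$, and
\begin{equation}\label{eq_det}
\gamma d\,\|\hat\A-\A\|_\infty\leq\frac\omega4,\qquad
\|\hat\A-\A\|_\infty\|\bs\theta_0\|_1+\|\bs b-\A\bs\theta_0\|_\infty
\leq\frac{\omega\lambda}4 .
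\end{equation}
Then $L(\bs\theta)\equiv\frac12\bs\theta^\top\hat\A\bs\theta-\bs b^\top\bs\theta
+\lambda\|\bs\theta\|_1$ has a unique minimizer $\hat{\bs\theta}$. It is supported
in $S$, and $\|\hat{\bs\theta}-\bs\theta_0\|_\infty\leq2\gamma\lambda/(2-\omega)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_det}]
As $\mnorm{\A_{SS}^{-1}\hat\A_{SS}-\mathbf I}_\infty\leq1/4$, the matrix
$\hat\A_{SS}$ is invertible, hence positive definite. So $L$ has a minimizer
$\hat{\bs\theta}$ among vectors supported in $S$. Put
\[
\bs u\equiv\hat{\bs\theta}-\bs\theta_0,\qquad
\bs v\equiv\hat\A\hat{\bs\theta}-\bs b,\qquad
r\equiv\|\bs v-\A\bs u\|_\infty .
\]
By optimality, $-\bs v_S$ is a subgradient of $\lambda\|\cdot\|_1$ at
$\hat{\bs\theta}_S$. Hence $\|\A_{SS}\bs u_S\|_\infty\leq\lambda+r$, and the two
assumptions on $\A$ give
\begin{equation}\label{eq_uv}
\|\bs u\|_\infty\leq\gamma(\lambda+r),\qquad
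\|\bs v_{S^c}\|_\infty\leq(1-\omega)(\lambda+r)+r .
\end{equation}
Now $\bs v-\A\bs u=(\hat\A-\A)(\bs u+\bs\theta_0)+\A\bs\theta_0-\bs b$, so
\eqref{eq_det} and \eqref{eq_uv} yield
\[
r\leq\frac\omega4(\lambda+r)+\frac{\omega\lambda}4,
\qquad\text{that is,}\qquad
r\leq\frac{2\omega\lambda}{4-\omega}<\frac{\omega\lambda}{2-\omega}.
\]
Inserted in \eqref{eq_uv}, this gives the error bound and
$\|\bs v_{S^c}\|_\infty<\lambda$. Finally, for $\bs\xi\neq\bs0$ the subgradient
inequality on $S$ shows that
\[
L(\hat{\bs\theta}+\bs\xi)-L(\hat{\bs\theta})\geq
\tfrac12\bs\xi^\top\hat\A\bs\xi+\sum_{k\notin S}(\lambda-|v_k|)|\xi_k|>0,
\]
because the first term is positive if $\bs\xi_{S^c}=\bs0$ and the second is
positive otherwise.
\end{proof}

\subsection{Concentration and Completion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Write $c\equiv\cZ$, $B\equiv Mc^2$ and $B'\equiv3(M'c+M)$. Each entry of
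$\Gam_j/B$ or $\bs g_j/B'$ is a sample mean $\overline Y$, where respectively
\[
|Y|\leq\frac{Z_k^2+Z_\ell^2}{2c^2}\qquad\text{or}\qquad
|Y|\leq\frac{M'|Z_k|+M}{B'}\leq\frac{1+Z_k^2/c^2}{3}.
\]
Lemma~\ref{lem_moment} gives $\E_0e^{|Y|}\leq2$ in both cases: by convexity in the
first, and by Jensen's inequality and $(2e)^{1/3}<2$ in the second. In particular
$\|\Gam_0\|_\infty\leq B$. It follows that
$1\leq\cG\mnorm{\Gam_{0,S_0S_0}}_\infty\leq\cG dB$, so \eqref{eq_n} implies
\begin{equation}\label{eq_s}
s\leq\frac{\omega}{100\,\cG dB}\leq\frac1{100}.
\end{equation}

Since $s\leq1$, the exponential series gives
$e^{\pm sY}\leq1\pm sY+s^2(e^{|Y|}-1)$. Hence
$\E_0e^{\pm s(Y-\E_0Y)}\leq e^{s^2}$, and by Markov's inequality
\[
\mathbb P\left(|\overline Y-\E_0Y|>3s\right)\leq2e^{ns^2-3ns^2}=2m^{-2\tau}.
\]
There are at most $m(m+1)(m+2)\leq3m^3$ entries. Outside an event of probability
at most $6m^{3-2\tau}\leq m^{3-\tau}$, all of them are within $3s$ of their means.
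Then, by Lemma~\ref{lem_parts} and $\delta\leq1+16s\leq2$,
\[
\|\bs g_j-\Gam_{0,j}\bs\psi_{0,j}\|_\infty\leq3B's,\qquad
\|\Gam_{\delta,j}-\Gam_{0,j}\|_\infty\leq3\delta Bs+(\delta-1)B\leq22Bs .
\]

Apply Lemma~\ref{lem_det} to each summand of \eqref{eq_loss}, with
$\A=\Gam_{0,j}$, $\hat\A=\Gam_{\delta,j}$, $\bs b=\bs g_j$,
$\bs\theta_0=\bs\psi_{0,j}$ and $\gamma=\cG$. The assumptions on $\A$ hold because
$\Gam_0$ is block-diagonal. The first condition in \eqref{eq_det} follows from
\eqref{eq_s}. For the second, symmetry of $\K_0$ gives
$\|\bs\psi_{0,j}\|_1\leq2\cP$, and $(44B\cP+3B')s\leq\omega\lambda/4$ by
\eqref{eq_lambda}. Thus $\hat\Ps$ is unique, is supported in $S_0$, and has
$\|\hat\Ps-\Ps_0\|_\infty\leq\rho$.

This implies (b) and, by counting nonzero entries, the Frobenius and Euclidean
bounds in (a). The spectral norm of $\hat\K-\K_0$ is at most its Frobenius norm.
It is also at most $\rho d$, because each row and each column of $\hat\K-\K_0$ has
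at most $d$ nonzero entries.
\end{proof}

The proof is unchanged if the diagonal of $\K$ is left unpenalized and $\delta$ is
applied only to the first $m$ diagonal entries of each block, as in Section~4.3 of
\citet{yu20}.

\section{Conclusion}

Support recovery for truncated Gaussian models follows from one exponential
moment of each coordinate. Since this moment can be averaged over the pieces of
the domain, the term $\log|\bs\Delta|$ of \citet{yu20} is not needed. The term can
be large: for the domain $\{\bs x:\min_j|x_j|\geq1\}$ it is at least $m\log2$.

Convexity enters only through Lemma~\ref{lem_moment}. Theorem~\ref{thm_main}
therefore holds on every domain allowed in Section~\ref{sec_prelim}, with $\cZ$
replaced by any $c$ for which $\max_k\E_0\exp(Z_k^2/c^2)\leq2$.

\appendix
\section{Counterexamples}\label{app_examples}

\begin{proof}[Proof of Proposition~\ref{prop_necessary}]
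All examples use $h_j(y)=y$, a choice that \citet{yu20} explicitly allow. Except
in the last one, $C_j=1$ and $M=M'=1$. We take $n$ large and $\delta=1+1/n$, which
lies in both ranges for the multiplier. There are at most two pieces, so the
additional terms in the printed conditions only affect constants. In each example
a conclusion fails with probability bounded below independently of $\tau$. Fixing
$\tau$ large enough then contradicts the bound $m^{3-\tau}$.

\medskip\noindent\emph{Changes (i) and (ii).}
Take $\D=\R^m$, $\K_0=\mathbf I$ and $\bs\eta_0=(\mu,\dots,\mu)$ with $0<\mu<1$.
Then $w_j\equiv1$. For $\A=\Gam_{0,j}$, $S=\{j,m+1\}$ and $k\notin S$,
\[
\A_{SS}^{-1}=\begin{pmatrix}1&\mu\\ \mu&1+\mu^2\end{pmatrix},\qquad
\A_{kS}\A_{SS}^{-1}=(0,-\mu).
\]
So $d=2$, $\cG=1+\mu+\mu^2$ and $\omega=1-\mu$. Fix $\lambda$ and let
$n\to\infty$. Whenever the support and signs are correct, the nonzero part of the
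$j$th estimated column equals
\begin{equation}\label{eq_limit}
(\Gam_{\delta,j})_{SS}^{-1}\left\{(\bs g_j)_S-\lambda\binom11\right\},
\quad\text{which converges almost surely to}\quad
\binom{1-(1+\mu)\lambda}{\mu-\cG\lambda}.
\end{equation}
For small $\lambda$, Theorem~\ref{thm_main} shows that the support and signs are
correct with probability tending to one. Hence $\hat\eta_j-\mu\to-\cG\lambda$ in
probability. This error is $1+\mu$ times the printed bound, and $\mu$ can be
arbitrarily close to~$1$. Moreover
$\|\hat{\bs\eta}-\bs\eta_0\|_2\to\cG\lambda\sqrt m$, which exceeds $\rho d$ for
$m>16$.

If instead $\mu<\cG\lambda<\mu(1+\mu)$, all nonzero entries of $\Ps_0$ exceed
$\rho/2$. But the second entry of the limit in \eqref{eq_limit} is negative, so
sign recovery has probability tending to zero. A threshold without $\lambda$
fails too. In the centered model on $\R^m$ with $\K_0=\mathbf I/2$ and all
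$C_j=8$, one has $\cG=1/16$, so the nonzero entries exceed $2\cG$. Yet
$\hat\K=\mathbf0$ for every $\lambda>8$. (Here alone $M=8$.)

\medskip\noindent\emph{Change (iii).}
Use the non-centered model above with $m=2$. As $\cP$ and $\cZ$ are bounded
uniformly in $\mu$, a condition without $1/\omega$ allows
$\lambda=\Lambda/\sqrt n$ with $\Lambda$ independent of $\mu$. Fix $\mu$ so that
$\omega\Lambda\leq1$, and let $n\to\infty$. Let $\tilde{\bs\theta}$ minimize the
first summand of \eqref{eq_loss} among vectors supported in $\{1,3\}$. It depends
only on the observations of $X_1$, and it converges to $(1,0,\mu)$.

If conclusion (b) holds, then $\tilde{\bs\theta}$ is the unrestricted minimizer and
$\tilde\theta_3>0$. Optimality in coordinates $3$ and $2$ gives
\[
\overline{\bs Z^\top\tilde{\bs\theta}}=\lambda+(\delta-1)\tilde\theta_3\geq\lambda,
\qquad\overline{X_2\bs Z^\top\tilde{\bs\theta}}\leq\lambda .
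\]
Therefore $\sqrt n\;\overline{(X_2-\mu)\bs Z^\top\tilde{\bs\theta}}\leq\omega\Lambda
\leq1$. Given the observations of $X_1$, the left side is centered normal with
variance tending to~$1$. The failure probability is thus at least
$\mathbb P(G>1)-o(1)$.

\medskip\noindent\emph{Change (iv): the constant coordinate.}
In this example and the next, $m=2$, $w_1\equiv1$, $S(\bs\psi_{0,1})=\{1\}$ and
$\lambda=1/2$. If $S(\hat\Ps)\subseteq S_0$, the $(1,1)$ entry of $\hat\K$ is
$1/(2\delta\overline{X_1^2})$, and optimality in the other coordinates requires
\begin{equation}\label{eq_kkt}
\big|\overline{X_1Z_k}\big|\leq\delta\,\overline{X_1^2},\qquad k\neq1 .
\end{equation}
Take $\D=\R^2$, $\K_0=\sigma^{-2}\mathbf I$ and $\bs\eta_0=\bs0$, with $\bs\eta$
estimated. Then $d=\omega=1$ and $\cG=\cP=\sigma^{-2}$. Without the constant
coordinate, $\cZ$ would be $4\sigma$, so one fixed $n$ would satisfy the conditions
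for all $\sigma\leq1$. For $k=3$, the two sides of \eqref{eq_kkt} scale as
$\sigma$ and $\sigma^2$. Its probability tends to zero as $\sigma\to0$.

\medskip\noindent\emph{Change (iv): conditioning.}
Take the centered model with $\K_0=\mathbf I$ and
$\D=\R\times([0,\epsilon]\cup[n,\infty))$, where $\epsilon$ is chosen so that
$\mathbb P(X_2\geq n)=1/n$. Let $n\to\infty$, so that $\epsilon\to0$. Since $X_1$ is
centered and independent of $X_2$, the matrix $\Gam_0$ is diagonal, and
$d=\omega=\cP=1$. Given $X_2\geq n$, the variable $n(X_2-n)$ converges in law to a
standard exponential variable. Hence $\liminf\E_0w_2X_2^2\geq1$, and $\cG$ stays
bounded. The quantities $\E_0X_j1_{\D'}(\bs X)$ also stay bounded, so without
conditioning the conditions would hold for large $n$.

With probability at least $1-1/e$, some observation has $X_2\geq n$. Given such
observations of $X_2$, the mean $\overline{X_1X_2}$ is centered normal with
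variance at least~$1$. The right side of \eqref{eq_kkt} tends to $1$ in
probability. So \eqref{eq_kkt} fails with probability at least
$(1-1/e)\,\mathbb P(|G|>2)-o(1)$.

\medskip\noindent\emph{Change (iv): the absolute value.}
Take the centered model with $\K_0=\mathbf I$ and $\D=(-\infty,b]^2$, where $b$ is
chosen so that $\E_0X_j=-2/\sqrt e$. The printed constant is then zero. Let
$C_j=M=\epsilon$, $M'=1$ and $\lambda=\epsilon/10$. As $\epsilon\to0$, we have
$\Gam_{0,j}/\epsilon\to\E_0\bs X\bs X^\top$. This matrix has off-diagonal entries
$4/e$ and strictly larger diagonal entries. For small $\epsilon$,
irrepresentability therefore holds with a fixed $\omega>0$, and
$\rho\leq2\cG\lambda\leq1/5$. Any large fixed $n$ would satisfy the conditions for
all small $\epsilon$.

As $\epsilon\to0$, with probability tending to one all observations have
$w_1=\epsilon$ and $\partial_1w_1=0$. If also $S(\hat\Ps)\subseteq S_0$, the $(1,1)$
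entry of $\hat\K$ is $0.9/(\delta\overline{X_1^2})$. For large $n$ this is below
$e/4$ with probability close to one. The error then exceeds $1-e/4>1/5\geq\rho$.
\end{proof}

\end{document}
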